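# Sound Data-Driven Reachability with Christoffel Functions: Optimal Sample Complexity and the Need for Adaptivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many trajectories of an unknown nonlinear system must be observed to compute a set that contains its reachable set and lies within distance $\epsilon$ of it. The system is driven by an arbitrary measurable disturbance, every experiment must start in the initial set, and only smoothness bounds on the vector field are known. For $n$ states and Sobolev smoothness $r+n/2$, the minimax number of trajectories is $\Theta(\epsilon^{-n/r})$, the same as for systems with no disturbance. It is attained by a deterministic algorithm that uses the kernelized empirical inverse Christoffel function to choose experiments. Any method that fixes its experiments in advance, including any method based on independent samples, needs $\exp(\epsilon^{-c})$ trajectories. We also determine how much adaptivity removes this gap. For vector fields with $r\ge2$ bounded derivatives, $\Theta(\log\log(1/\epsilon))$ batches of experiments are necessary and sufficient for a polynomial count, and polynomial Christoffel functions attain $\epsilon^{-n/r-o(1)}$ with that many batches. Both algorithms rest on the fact that Christoffel functions are preserved, up to a constant factor, by the unknown flow.

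## 1. Introduction

A safety proof based on reachability needs a *sound* estimate, one that contains every state the system can reach. To be useful the estimate must also be tight. When the system is available only through experiments, it is natural to ask how many experiments such an estimate costs.

Most data-driven methods answer a weaker question. Devonport, Yang, El Ghaoui, and Arcak [1] draw independent and identically distributed (iid) initial states and disturbances, and return a sublevel set of an empirical inverse Christoffel function. They prove a Probably Approximately Correct (PAC) bound on the probability mass that this set misses, and they identify the lack of soundness as the main drawback of data-driven reachability. Conformal and holdout methods sharpen the PAC bounds but give the same type of guarantee [2, 3]. Sound sets can be built from data and Lipschitz bounds [4], which leaves the question of how to collect data that make them tight.

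Geometric error bounds are known under density assumptions on the endpoints [5], and for convex hulls of images of finite-dimensional sets [6]. Liu, Tabbara, Sibai, and Mallada [7] show that about $\epsilon^{-n}$ iid endpoints are necessary and sufficient for Hausdorff accuracy $\epsilon$ in one-sided Lipschitz systems without disturbances. Their lower bound leaves adaptive sampling aside. None of these bounds gives the cost of the problem as posed in [1], where the uncertainty includes a disturbance signal and is therefore infinite-dimensional.

This paper gives that cost. We keep the two Christoffel functions of [1], but use them to decide which experiments to run and when to stop. There are three main conclusions.

1. **Disturbances do not increase the order of the sample complexity.** Over a Sobolev class, the minimax number of trajectories is $\Theta(\epsilon^{-n/r})$, whatever the dimension of the disturbance (Theorems 3.3 and 4.1). No controllability, convexity, or regularity of the reachable set is assumed.
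2. **Iid sampling is exponentially worse.** With $b$ batches, $b$ fixed, every algorithm needs $\exp(c\,\epsilon^{-1/r^{b+1}})$ trajectories. This holds even for one state and one initial point (Theorem 4.2). The case $b=1$ covers every sampling distribution and every estimator.
3. **Very little adaptivity is needed.** For $C^r$ vector fields, $O(\log\log(1/\epsilon))$ batches give the optimal exponent $n/r$ (Theorem 3.5). This order of batches is necessary for any polynomial count.

Several ingredients come from the literature on exploration. Steering a learned model to the edge of the region where it is trusted goes back to Kearns and Singh [8], and counting informative samples by a log-determinant is standard [9]. These ideas have been applied to Gaussian process dynamics in [10, 11, 12]. Those works allow statistical noise, which we do not. Their bounds involve the information gain on the joint space of states and inputs, and [12] reports a gap between upper and lower bounds for Matérn kernels.

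For linear Markov decision processes, Huang et al. [13] show that the number of batches must grow almost linearly with the number of time steps. Our lower bound adapts the idea of their layered construction, and our batch algorithm shares their use of large determinant jumps. Doubly logarithmic batch counts also occur in bandit problems, for statistical reasons [14].

The new ingredient is transport. If several trajectories receive the same disturbance from some time on, then the Christoffel function of their states changes by at most a constant factor afterwards. One determinant can therefore account for all time steps at once. Our time grid has polynomially many steps, yet their number enters neither the count of trajectories nor the count of batches.

### 1.1. Table of Notation

| symbol | definition |
|---|---|
| $\mathcal X_0,\ W,\ R$ | initial set, set of disturbance values, reachable set |
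| $\mathcal S^r,\ \mathcal C^r,\ L$ | classes of vector fields, and their common bound |
| $N_b(\epsilon)$ | minimax number of experiments with $b$ batches |
| $\kappa_A^{-1},\ P_A$ | inverse Christoffel function of a list $A$, and its square root |
| $\sigma,\ \eta_j$ | noise parameter, and threshold at time $t_j$ |
| $\tau,\ t_j,\ J$ | time step, grid time $j\tau$, number of steps |
| $\omega,\ x_j^\omega$ | a word (discretized experiment), and its true state at $t_j$ |
| $\mathcal B,\ \mathcal B[j]$ | a list of words, and the list of their states at $t_j$ |

Constants are positive and depend only on $n$, $r$, $L$, and the disturbance dimension $w$. The constants $c$ and $C$ may change from line to line. Throughout, $\epsilon$ is smaller than a suitable constant.

## 2. Preliminaries

### 2.1. Sound Reachability from Experiments

Consider the system
$$\dot x(t)=f(t,x(t),d(t)),\qquad t\in[0,1],\qquad x(0)\in\mathcal X_0,\qquad d(t)\in W,$$
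where $\mathcal X_0\subseteq[-1,1]^n$ and $W\subseteq[-1,1]^w$ are known, nonempty, and compact. Other horizons and bounded sets reduce to these by scaling. The reachable set $R$ consists of the endpoints $x(1)$ over all initial states and all measurable disturbances.

The vector field is unknown. We assume that $|f|\le L$ and that $f$ is $L$-Lipschitz in each of $t$, $x$, and $d$, for a known $L\ge1$. We consider two classes of such fields.

- For real $r>1$, the class $\mathcal S^r$ requires each component of $f(t,\cdot,d)$ to have norm at most $L$ in the Sobolev space $H^{r+n/2}(\mathbb R^n)$.
- For integer $r\ge2$, the class $\mathcal C^r$ requires $f(t,\cdot,d)$ to have continuous partial derivatives up to order $r$, bounded by $L$.

An *experiment* chooses an initial state in $\mathcal X_0$ and a disturbance with values in $W$, and returns the trajectory. Thus $f$ can be observed only at states that the experimenter has found a way to reach. A *batch* is a finite list of experiments chosen together, using the results of earlier batches and possibly randomness.

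**Problem 1.** Given $\epsilon$, $\mathcal X_0$, $W$, and the class of $f$, use experiments to find a set $\hat R$ such that
$$R\subseteq\hat R\subseteq\{x:\operatorname{dist}(x,R)\le\epsilon\}.$$

An algorithm solves Problem 1 if it succeeds with probability at least $2/3$ for each $f$ in the class. Our algorithms are deterministic and always succeed. Let $N_b(\epsilon)$ be the least $N$ such that, for all $\mathcal X_0$ and $W$, Problem 1 can be solved with at most $N$ experiments in at most $b$ batches. We write $N_\infty(\epsilon)$ when the batches are unrestricted.

### 2.2. Christoffel Functions

Let $k$ be a kernel with reproducing kernel Hilbert space $H$, and write $k_x=k(x,\cdot)$. For a list $A=(x_1,\dots,x_N)$, let $K_A$ be the Gramian and let $k_A(x)=(k(x_p,x))_p$. The kernelized empirical inverse Christoffel function of [1], with noise parameter $\sigma>0$, is
$$\kappa_A^{-1}(x)=k(x,x)-k_A(x)^\top(\sigma^2I+K_A)^{-1}k_A(x).$$
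It is the posterior variance of a Gaussian process. We work with its square root $P_A(x)$. Completing the square gives
$$P_A(x)^2=\min_{a\in\mathbb R^N}\Big\|k_x-\sum_pa_pk_{x_p}\Big\|_H^2+\sigma^2|a|^2. \tag{2.1}$$
We call the minimizer $a=(\sigma^2I+K_A)^{-1}k_A(x)$ the *weights* of $x$. The Schur complement formula gives
$$\det(I+\sigma^{-2}K_A)=\prod_{p=1}^N\Big(1+\sigma^{-2}P_{(x_1,\dots,x_{p-1})}(x_p)^2\Big). \tag{2.2}$$

For $\mathcal S^r$ we use the Matérn kernel, which reproduces $H^{r+n/2}(\mathbb R^n)$. For $\mathcal C^r$ we use the polynomial kernel $k(x,y)=z(x)^\top z(y)$, where $z$ lists the $M=\binom{n+r-1}{n}$ monomials of degree less than $r$. In the second case
$$\kappa_A^{-1}(x)=\sigma^2z(x)^\top\Big(\sigma^2I+\sum_pz(x_p)z(x_p)^\top\Big)^{-1}z(x),$$
which is the polynomial inverse Christoffel function of [1] up to scaling.

All points considered by the algorithms lie in the ball $\Omega$ of radius $2\sqrt n+L$ about the origin. By (2.1), $P_A(x)$ is the distance from $(k_x,0)$ to a fixed subspace of $H\oplus\mathbb R^N$. Hence, for a constant $\ell\ge1$,
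$$|P_A(x)-P_A(y)|\le\|k_x-k_y\|_H\le\ell|x-y|\qquad(x,y\in\Omega). \tag{2.3}$$
For the Matérn kernel, the last inequality is the Sobolev embedding into Lipschitz functions.

### 2.3. Words and Predictors

Fix an integer $J\ge2$, and put $\tau=1/J$ and $t_j=j\tau$. Choose $\tau$-nets $\mathcal X_\tau\subseteq\mathcal X_0$ and $W_\tau\subseteq W$ of sizes $O(\tau^{-n})$ and $O(\tau^{-w})$.

A *letter* $u$ is a probability vector on $W_\tau$ with at most $n+1$ nonzero entries, each a multiple of $\tau$. We write $f(t,x,u)=\sum_du(d)f(t,x,d)$. A letter is played over one time step in two passes through $W_\tau$, in a fixed order. The first pass applies each $d$ for time $\tau^2/|W_\tau|$, in order to measure velocities. The second applies each $d$ for time $u(d)(\tau-\tau^2)$. We fix one letter arbitrarily and call it *nominal*.

A *word* $\omega=(x_0;u_0,\dots,u_{J-1})$, with $x_0\in\mathcal X_\tau$, specifies an experiment. Its state at time $t_j$ is denoted by $x_j^\omega$, whether or not the experiment has been run.

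**Lemma 2.1.** *There is a constant $c_0$ for which the following hold.*

*(a) Every word satisfies $|x_{j+1}^\omega-x_j^\omega-\tau f(t_j,x_j^\omega,u_j)|\le c_0\tau^2$.*

*(b) Running $\omega$ yields vectors $v_j^\omega(u)$ with $|v_j^\omega(u)-f(t_j,x_j^\omega,u)|\le c_0\tau$, for all $j<J$ and all letters $u$.*

*(c) Every trajectory of the system stays within $c_0\tau$ of the trajectory of some word.*

The proofs of all lemmas are in Appendix A.

The algorithms grow a layered graph. A node in layer $j$ is a pair $(j,y)$, and the graph starts with the roots $(0,x_0)$, $x_0\in\mathcal X_\tau$. A node with $j<J$ is *open* until it is given outgoing edges.

To *close* $(j,y)$ with velocities $v(u)$, we do the following for each letter $u$. Project $v(u)$ onto the ball of radius $L$, round $y+\tau v(u)$ to a nearest point $y'\in\tau^2\mathbb Z^n$, and add an edge labeled $u$ to $(j+1,y')$. That node is created if it is not yet present. The projection does not increase the velocity error, and it keeps all nodes in $\Omega$.

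Each node $\nu$ has an *address* $\omega_\nu$, a word that leads to $\nu$ and is nominal afterwards. The address of a root has only nominal letters. A node created from $\nu=(j,y)$ by the letter $u$ receives $\omega_\nu$ with $u_j$ replaced by $u$.

A graph with no open nodes is an *$h$-predictor* if every word $\omega$ leads to a node $(J,y)$ with $|y-x_J^\omega|\le h$.

To solve Problem 1 it suffices to build an $(\epsilon/4)$-predictor with $c_0\tau\le\epsilon/4$. Indeed, let $\hat R$ be the union of the closed balls of radius $\epsilon/2$ about the nodes in layer $J$. This set contains $R$ by Lemma 2.1(c), and each center is within $\epsilon/4$ of $R$.

## 3. Christoffel Function Estimators of Reachable Sets

Both algorithms close a node when its Christoffel function is small, and otherwise treat it as a target for an experiment. Two properties make this work. A small value certifies that the vector field can be extrapolated to the node. A large value remains large along the flow.

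A *flow map* takes the state at one time to the state at another time, earlier or later, under a fixed piecewise constant disturbance. By Grönwall's inequality, a flow map between times $t$ and $t'$ is $e^{L|t-t'|}$-Lipschitz.

**Lemma 3.1.** *Let $x$ and $A=(x_p)$ lie in $\Omega$, and let $a$ be the weights of $x$. Assume one of the following.*

*(S) $f\in\mathcal S^r$ and $k$ is the Matérn kernel.*

*(P) $f\in\mathcal C^r$, $k$ is the polynomial kernel, $A$ has at most $q$ points, all of them are within $\rho$ of $x$, and $\sigma=\sqrt q\,\rho^r$.*

*Then there is a constant $c_1\ge1$ such that, for all times $t$, letters $u$, and flow maps $\psi$,*
$$\Big|f(t,x,u)-\sum_pa_pf(t,x_p,u)\Big|\le c_1P_A(x), \tag{3.1}$$
$$P_{\psi(A)}(\psi(x))\le c_1P_A(x). \tag{3.2}$$

Let $\mathcal B=(\omega_p)$ be a list of words that have been run. To close $(j,y)$ *from $\mathcal B$* means to use the posterior mean $v(u)=\sum_pa_pv_j^{\omega_p}(u)$, where $a$ denotes the weights of $y$ with respect to $\mathcal B[j]$.

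An experiment aimed at a node will miss it slightly, because the graph is inexact. We let the threshold grow exponentially in time, so that the miss is always small compared with the current threshold.

**Lemma 3.2.** *Put $\mu=L+2\ell(2c_0+c_1+\sqrt n)$ and $\eta_j=\eta e^{\mu t_j}$, where $\eta\ge\tau$. Suppose each closed node $(j,y)$ was closed from a list $\mathcal B$ such that Lemma 3.1 applies to $y$ and $\mathcal B[j]$, and*
$$\tau\sqrt{|\mathcal B|}\le\sigma,\qquad P_{\mathcal B[j]}(y)\le\eta_j.$$
*If a word $\omega$ leads to a node $(j,y)$, then $|y-x_j^\omega|\le\eta_j/(2\ell)$. Consequently, for every list $A$,*
$$P_A(y)>\eta_j\quad\Longrightarrow\quad P_A(x_j^\omega)>\eta/2. \tag{3.3}$$

### 3.1. Sequential Analysis: the Kernel Case

> **Algorithm 3.1.** To build a predictor with a kernelized inverse Christoffel function.
>
> Inputs: $\tau$, $\sigma$, $\eta$. Start with the roots and an empty list $\mathcal B$.
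>
> While there is an open node:
> 1. Choose an open node $\nu=(j,y)$ with the least $j$.
> 2. If $P_{\mathcal B[j]}(y)\le\eta_j$, close $\nu$ from $\mathcal B$.
> 3. Otherwise, run $\omega_\nu$ and append it to $\mathcal B$.
>
> Return the graph.

**Theorem 3.3.** *For the class $\mathcal S^r$ and any $\mathcal X_0$ and $W$, Algorithm 3.1 with the parameters (3.4) solves Problem 1 using at most $C\epsilon^{-n/r}$ experiments.*

We show that each experiment at least doubles the determinant (2.2) of the *endpoints*, regardless of the time at which it was informative. This is the determinant that appears in the PAC-Bayes bound of [1]. The next lemma limits the number of doublings. It is a form of the information gain bound for Matérn kernels; compare [15].

**Lemma 3.4.** *There is a constant $c_2$ such that, for the Matérn kernel, any list $E$ of $N$ points in $\Omega$ with $\det(I+\sigma^{-2}K_E)\ge2^N$ has $N\le c_2\sigma^{-n/r}$.*

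*Proof of Theorem 3.3.* Set
$$\eta=\frac{\epsilon}{4}e^{-\mu},\quad\sigma=\frac{\eta}{2c_1},\quad N_*=\lceil c_2\sigma^{-n/r}\rceil,\quad J=\Big\lceil\max\Big\{\frac{\sqrt{N_*}}{\sigma},\frac{4c_0}{\epsilon}\Big\}\Big\rceil. \tag{3.4}$$
We prove by induction that the number $N$ of experiments run so far satisfies
$$N\le N_*\qquad\text{and}\qquad\det(I+\sigma^{-2}K_{\mathcal B[J]})\ge2^N.$$
Both statements hold for $N=0$. While they hold, we have $\tau\sqrt N\le\sigma$, so Lemma 3.2 applies to the graph.

Suppose the algorithm next runs $\omega=\omega_\nu$, where $\nu=(j,y)$. By (3.3), $P_{\mathcal B[j]}(x_j^\omega)>\eta/2$. The least layer containing an open node never decreases. Hence $\omega$ and all words in $\mathcal B$ are nominal from time $t_j$ on, and a single flow map carries all their endpoints back to their states at $t_j$. By (3.2),
$$P_{\mathcal B[J]}(x_J^\omega)\ge c_1^{-1}P_{\mathcal B[j]}(x_j^\omega)>\sigma.$$
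By (2.2), appending $\omega$ at least doubles the determinant. Lemma 3.4 then gives $N+1\le N_*$, which completes the induction.

Each pass of the loop runs an experiment or closes one of finitely many possible nodes. The algorithm therefore stops, and Lemma 3.2 shows that it returns an $(\epsilon/4)$-predictor. ∎

### 3.2. Batch Analysis: the Polynomial Case

Algorithm 3.1 waits for each experiment before choosing the next. Almost all of this waiting can be avoided.

**Theorem 3.5.** *For the class $\mathcal C^r$ and any $\mathcal X_0$ and $W$, Problem 1 can be solved deterministically in either of the following ways.*

*(a) For any integer $q$ with $4M\le q\le\log(1/\epsilon)$, with at most $q+C\log\log(1/\epsilon)$ batches and at most*
$$Cq^{2n+2}\,\epsilon^{-(n/r)(1+2M/q)}$$
*experiments.*

*(b) For any fixed $b\ge1$ and all $\epsilon$ small enough in terms of $b$, with at most $b$ batches and at most $\exp(C\epsilon^{-\theta}\log(1/\epsilon))$ experiments, where $\theta=(4/5)^{\lfloor(b-1)/(4M)\rfloor}$.*

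The main step turns an $h$-predictor $G'$ into a predictor of accuracy nearly $h^r$, using a bounded number of batches. The obstacle is that closing one layer reveals new open nodes in the next. A direct approach could spend a batch on every layer.

To overcome this, we use $G'$ to send small groups of nearby trajectories ahead, to every place where an open node might later appear. If a node does remain open, then its trajectory has a large Christoffel function relative to the group that passed by. We add that trajectory to the group and send the larger group ahead again. By transport, a group keeps its determinant as it travels. The polynomial kernel has rank $M$, so a group can grow only a few times.

Partition $\mathbb R^n$ into half-open cubes of side $h$. The *cell* of a word is the cube containing its endpoint as predicted by $G'$. Two words with the same cell have true endpoints within $(2+\sqrt n)h$. If both are also nominal from index $i$ on, flowing backward gives
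$$|x_i^\omega-x_i^{\omega'}|\le\beta h,\qquad\beta=(2+\sqrt n)e^L. \tag{3.5}$$

A *plan* is a triple $(\nu,\omega,s)$ with three properties:

- $\nu$ is an open node of the new graph, in some layer $i$;
- $\omega$ has the same initial state and first $i$ letters as $\omega_\nu$;
- $i\le s\le J$, and $\omega$ is nominal from index $s$ on.

The cell of the plan is the cell of $\omega$. A list $\mathcal B$ *covers* the node $(j,y)$ if all points of $\mathcal B[j]$ are within $\rho$ of $y$ and $P_{\mathcal B[j]}(y)\le\eta_j$. Put $Z=\max_\Omega|z|\ge1$.

> **Algorithm 3.2.** To refine a predictor with polynomial inverse Christoffel functions.
>
> Inputs: an $h$-predictor $G'$ and an integer $q\ge4M$. Set
> $$\rho=2\beta e^Lqh,\qquad\sigma=\sqrt q\,\rho^r,\qquad\eta=4c_1Z\sigma\rho^{-rM/q}.$$
> Start a new graph from the roots. Let $\mathcal B_0(Q)$ be empty for every cube $Q$.
>
> For $l=1,\dots,q$, as long as there is an open node:
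> 1. For each cube $Q$ that is the cell of some plan, choose such a plan $(\nu,\omega,s)$ with the least $s$. Let $i$ be the layer of $\nu$, and let $Q^-$ be the cell of $\omega_\nu$. Copy $\mathcal B_{l-1}(Q^-)$, give each copied word the letters of $\omega$ from index $i$ on, and append $\omega$. Call the result $\mathcal B_l(Q)$.
> 2. Run all words of all lists $\mathcal B_l(Q)$ as one batch.
> 3. While some open node is covered by some $\mathcal B_l(Q)$, close it from that list.
>
> Return the new graph.

Write $\gamma=r(1-M/q)$. There is a constant $c_3\ge1$ such that
$$\eta e^\mu\le h_+:=c_3q^{r+1/2}h^\gamma.$$

**Proposition 3.6.** *Let $f\in\mathcal C^r$. If $\tau\le h^r$, $\rho\le1$, and $h_+\le h$, then Algorithm 3.2 returns an $h_+$-predictor. It uses at most $q$ batches and $Cq^2h^{-n}$ experiments.*

*Proof.* At most $Ch^{-n}$ cubes meet $\Omega$, and each list in batch $l$ has $l$ words. This gives the count. Every closing satisfies condition (P) and the hypotheses of Lemma 3.2. It remains to show that the lists are well defined and that no open node survives batch $q$. If one does survive, we carry out step 1 once more, with $l=q+1$, for the purpose of the proof only.

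*The required list exists and arrives in time.* Let $l\ge2$, and let $\nu$ be a node in layer $i$ that is open after batch $l-1$. Either $\nu$ was open at the start of that batch, or it was created during the batch. In both cases, tracing back its creation leads to a node $\nu_0$ that was open at the start of the batch, and $\omega_\nu$ agrees with $\omega_{\nu_0}$ up to the layer of $\nu_0$.

Thus $(\nu_0,\omega_\nu,i)$ was a plan in batch $l-1$, with cell $Q^-$. It follows that $\mathcal B_{l-1}(Q^-)$ exists, and that its chosen plan $(\nu^-,\omega^-,s^-)$ has $s^-\le i$. The words $\omega^-$ and $\omega_\nu$ have the same cell and are both nominal from index $i$ on. By (3.5),
$$|x_i^{\omega^-}-x_i^{\omega_\nu}|\le\beta h. \tag{3.6}$$

*Each list records a chain of large Christoffel values.* Let $\mathcal B_l(Q)=(\omega_1,\dots,\omega_l)$ come from the plan $(\nu,\omega,s)$, where $\nu=(i,y)$. We claim that there are indices $i_1\le\dots\le i_l=i$ with the following properties for each $p\le l$. Here $A_p$ denotes the list of states of $\omega_1,\dots,\omega_{p-1}$ at time $t_{i_p}$.

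- (i) The words $\omega_1,\dots,\omega_p$ have the same letters from index $i_p$ on.
- (ii) All points of $A_p$ are within $(p-1)\beta he^{Lt_{i_p}}$ of $x_{i_p}^{\omega_p}$.
- (iii) If $p\ge2$, then $P_{A_p}(x_{i_p}^{\omega_p})>\eta/2$.

The claim is immediate for $l=1$. For $l\ge2$, take $i_1,\dots,i_{l-1}$ from $\mathcal B_{l-1}(Q^-)$, and note that $i_{l-1}\le s^-\le i$. Step 1 leaves all states up to time $t_i$ unchanged and gives all words the same letters afterwards. Hence (i)–(iii) persist for $p<l$, and (i) holds for $p=l$. Moreover, $A_l=\mathcal B_{l-1}(Q^-)[i]$.

Apply (i), (ii), and Grönwall's inequality to the old list, whose last word is $\omega^-$. They show that the points of $A_l$ are within $(l-2)\beta he^{Lt_i}$ of $x_i^{\omega^-}$. Since $x_i^\omega=x_i^{\omega_\nu}$, adding (3.6) proves (ii) for $p=l$.

Lemma 3.2 gives $|y-x_i^\omega|\le h_+\le h$. The points of $A_l$ are therefore within $q\beta e^Lh+h\le\rho$ of $y$. But $\nu$ remained open after batch $l-1$, so $\mathcal B_{l-1}(Q^-)$ does not cover it. This forces $P_{A_l}(y)>\eta_i$, and (3.3) proves (iii) for $p=l$.

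*No chain has length $q+1$.* Suppose a list with $l=q+1$ exists, and let $E$ be the list of its endpoints. Fix $p$ with $2\le p\le q+1$. By (i) and (ii), the first $p-1$ endpoints lie within $\rho$ of the $p$th, and one flow map carries all $p$ of them back to time $t_{i_p}$. Condition (P) holds, so (3.2) and (iii) give
$$P_{(x_J^{\omega_1},\dots,x_J^{\omega_{p-1}})}(x_J^{\omega_p})>\frac{\eta}{2c_1}=2Z\sigma\rho^{-rM/q}.$$
By (2.2) and $q\ge M$,
$$\det(I+\sigma^{-2}K_E)>(4Z^2)^q\rho^{-2rM}\ge(4Z^2\rho^{-2r})^M.$$
On the other hand, $K_E$ has rank at most $M$ and trace at most $(q+1)Z^2$. Therefore
$$\det(I+\sigma^{-2}K_E)\le\Big(1+\frac{(q+1)Z^2}{q\rho^{2r}}\Big)^M\le(3Z^2\rho^{-2r})^M.$$
This is a contradiction, so no open node survives. Lemma 3.2 gives the stated accuracy. ∎

The first predictor is obtained by exhaustive search on a coarser grid.

**Lemma 3.7.** *There is a constant $C$ such that, if $C\tau\le h\le1/2$, then one batch of at most $\exp(Ch^{-1}\log(1/h))$ experiments yields an $h$-predictor.*

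*Proof of Theorem 3.5.* Use $J=\lceil(4/\epsilon)^r\rceil$ throughout. Then $\tau\le h^r$ for all $h\ge\epsilon/4$. Since $r\ge2$ and $\epsilon$ is small, we also have $c_0\tau\le\epsilon/4$, and Lemma 3.7 applies for $\epsilon/4\le h\le1/2$.

For $q=4M$ we have $\gamma\ge3/2$. Hence there is a constant $h_*\le1/16$ such that, for $\epsilon/4\le h\le h_*$, Proposition 3.6 turns an $h$-predictor into an $h^{5/4}$-predictor. This takes at most $4M$ batches and $Ch^{-n}$ experiments. Call this a *short refinement*, and note that $h^{5/4}\le h/2$.

For (a), take the given $q$ and its $\gamma$, and define
$$\bar h=\Big(\frac{\epsilon}{4c_3q^{r+1/2}}\Big)^{1/\gamma}.$$
Since $3/2\le\gamma\le r$ and $q\le\log(1/\epsilon)$, we have $\epsilon/4\le\bar h\le\epsilon^{1/r}$ and $2\beta e^Lq\bar h\le1$ for small $\epsilon$.

Build an $h_*$-predictor by Lemma 3.7, at constant cost. Apply short refinements until the accuracy is at most $\bar h$. This takes $O(\log\log(1/\epsilon))$ batches. The successive accuracies at least halve, so the total cost is at most $C\bar h^{-n}$.

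Finally, apply Proposition 3.6 with $h=\bar h$ and the given $q$. The result is an $(\epsilon/4)$-predictor, at cost $Cq^2\bar h^{-n}$. The stated bound follows from $(r+1/2)/\gamma\le2$ and $1/\gamma\le(1+2M/q)/r$.

For (b), apply Lemma 3.7 with $h=(\epsilon/4)^\theta$, which is at most $h_*$ for small $\epsilon$. Then perform $\lfloor(b-1)/(4M)\rfloor$ short refinements. They reach accuracy $\epsilon/4$ at an additional cost of at most $C\epsilon^{-n}$. ∎

*Remark 3.8.* Every cell used by Algorithm 3.2 is within $h$ of $R$. The factor $h^{-n}$ in Proposition 3.6 can therefore be replaced by the covering number of $R$ at scale $h$. The algorithm benefits from a low-dimensional reachable set without being told its dimension.

### 3.3. Computational Considerations

Given the nets, Algorithm 3.1 and the method of Theorem 3.5(a) use a number of arithmetic operations and kernel evaluations that is polynomial in $1/\epsilon$. A graph has $O(\tau^{-2n-1})$ nodes, and there are polynomially many letters.

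Plans need not be enumerated. For each open node $\nu$, mark the node of $G'$ in the same layer to which $\omega_\nu$ leads. A forward sweep finds the nodes of each layer $s$ of $G'$ that can be reached from a marked node. A backward sweep along nominal edges assigns each of them a cell. The least $s$ for each cell can then be read off.

We count trajectories, as in [1]. Each trajectory has polynomially many switching times, with an exponent that depends on $w$, and its state is read only at those times. We have not optimized the constants. They grow rapidly with $L$, which absorbs the length of the horizon.

## 4. Examples: Systems That Attain the Lower Bounds

Two families of systems show that the preceding results are optimal in order. Both constructions work in $\mathcal S^r$ and in $\mathcal C^r$.

Fix a smooth $\varphi:\mathbb R^n\to[0,1]$ that equals $1$ for $|x|\le1/2$ and $0$ for $|x|\ge1$. For $h\le1$, the function $h^r\varphi(\cdot/h)$ is bounded uniformly in $h$ in the norms defining either class. In the Sobolev case this follows from $\|\varphi(\cdot/h)\|_{H^{r+n/2}}\le Ch^{-r}$.

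### 4.1. A Perforated Initial Set

The first example is a standard hidden bump argument, applied to an initial set with holes at every scale.

**Theorem 4.1.** *For either class there is a compact set $\mathcal X_0$, independent of $\epsilon$, on which every algorithm for Problem 1 needs at least $c\,\epsilon^{-n/r}$ experiments. This holds for every $W$, including a single point, and even if experiments may start anywhere in $\mathbb R^n$.*

*Proof.* For each $h=2^{-1},2^{-2},\dots$, remove from $[-1,1]^n$ the open balls of radius $c_*h^r$ about the points of $h\mathbb Z^n\cap[-1,1]^n$. Let $\mathcal X_0$ be what remains. The removed volume is at most $(6c_*)^n\sum_hh^{n(r-1)}$. For a small constant $c_*\le1/2$, the set $\mathcal X_0$ thus has volume at least $1$.

Let $h$ be the smallest of these scales with $c_*h^r\ge2\epsilon$, so that $h\le C\epsilon^{1/r}$. By its volume, $\mathcal X_0$ contains $\Lambda\ge ch^{-n}$ points at mutual distances at least $(2+2\sqrt n)h$. For each of them, take a nearest grid point $g$, and then a point $\xi\in\mathcal X_0$ nearest to $g$. Each $\xi$ is within $\sqrt n\,h$ of the original point, so the open balls of radius $h$ about the points $\xi$ are disjoint. Also $|g-\xi|\ge2\epsilon$. Define
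$$f_\xi(x)=2\epsilon\,\varphi\Big(\frac{x-\xi}{h}\Big)\frac{g-\xi}{|g-\xi|}.$$
This field belongs to the class if $c_*$ is small.

The field $f=0$ has $R=\mathcal X_0$. The field $f_\xi$ moves $\xi$ a distance $2\epsilon$ toward $g$, to a point at distance $2\epsilon$ from $\mathcal X_0$. No output is correct for both fields.

Run an algorithm with at most $N$ experiments on $f=0$. For some $\xi$, the probability that an experiment starts in the ball about $\xi$ is at most $N/\Lambda$. When none does, the run on $f_\xi$ is identical. The success probability on $f_\xi$ is therefore at most $N/\Lambda+1/3$, which forces $N\ge\Lambda/3$. ∎

### 4.2. A Chain of Combination Locks

In the second example the state advances only when the disturbance agrees with a secret sequence of signs. Each secret can be observed only after the preceding one has been used.

**Theorem 4.2.** *Let $\mathcal X_0=\{0\}$ and $W=[-1,1]$. For either class and every $b\ge1$, an algorithm that solves Problem 1 in $b$ batches needs at least*
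$$\tfrac14\exp\Big(c\,b^{-r/(r-1)}\,\epsilon^{-1/r^{b+1}}\Big)$$
*experiments.*

*Proof.* Divide $[0,1]$ into consecutive intervals $I_1,\dots,I_{b+1}$ of length $T=1/(b+1)$. Divide $I_l$ into $m_l$ slots of length $h_l=T/m_l$. Fix a smooth $\chi\ge0$ with integral $1$ and compact support in $(0,1)$. For signs $s_{l,i}\in\{\pm1\}$ and a small constant $c_*\le1/2$, put
$$g_l(t)=c_*h_l^r\sum_{i=0}^{m_l-1}s_{l,i}\,\chi\Big(\frac{t-(l-1)T}{h_l}-i\Big).$$
Write
$$\Delta_l=\int|g_l|=c_*Th_l^r,\qquad Y_l=\Delta_1+\dots+\Delta_l,\qquad Y_0=0.$$
With $e_1$ the first coordinate vector, define
$$f^1(t,x,d)=d\,g_l(t)\,\varphi\Big(\frac{x-Y_{l-1}e_1}{h_l}\Big)e_1\qquad(t\in I_l).$$
Let $f^0$ agree with $f^1$, except that it vanishes on $I_{b+1}$. Both fields belong to the class if $c_*$ is small. Their trajectories have the form $y(t)e_1$.

*Choice of scales.* Put $\alpha=(c_*T/4)^{1/(r-1)}$, and set
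$$m_1=\big\lfloor\alpha T\epsilon^{-1/r^{b+1}}\big\rfloor,\qquad m_{l+1}=\lceil2T/\Delta_l\rceil.$$
If $m_1=0$, the claimed bound is less than $1$ for a suitable $c$, and at least one experiment is plainly needed. So assume $m_1\ge1$. Then
$$\Delta_l/4\le h_{l+1}\le\Delta_l/2\le h_l/4.$$
In particular $m_l\ge m_1$ and $\alpha h_{l+1}\ge(\alpha h_l)^r$. Continuing the recursion to $h_{b+2}$ gives
$$\Delta_{b+1}\ge2h_{b+2}\ge2(\alpha h_1)^{r^{b+1}}\ge2\epsilon.$$

*The two reachable sets differ.* Every trajectory has $y\le Y_l$ at the end of $I_l$. Under $f^1$, the disturbance equal to $\operatorname{sign}g_l$ on each $I_l$ attains equality, because $\Delta_l\le h_l/2$ keeps the state where $\varphi=1$. Thus $f^1$ reaches $Y_{b+1}\ge Y_b+2\epsilon$, while $f^0$ never exceeds $Y_b$. No output is correct for both.

*A closed lock hides all later ones.* Say that a disturbance *opens* lock $l$ if $\int g_l(t)d(t)\,dt>\Delta_l/2$. On $I_l$, the state follows a fixed scalar vector field with values in $[0,1]$, for the signed time $\int g_l(t)d(t)\,dt$. If lock $l$ is not opened, the state therefore ends $I_l$ with $y\le Y_l-\Delta_l/2$. All later bumps vanish at such a state, so it never moves again. The trajectory then depends only on the disturbance and the signs in $I_1,\dots,I_l$. For $l\le b$, it is the same under $f^0$ and $f^1$.

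*Batch $l$ is unlikely to open lock $l$.* Choose all signs independently and uniformly. For a disturbance independent of the signs in $I_l$, the integral is a sum of $m_l$ independent centered terms, each at most $\Delta_l/m_l$ in absolute value. By Hoeffding's inequality, the lock opens with probability at most $e^{-m_l/8}$.

Let $F_l$ be the event that, for every $l'\le l$, no experiment of batch $l'$ opens lock $l'$. By induction, $F_{l-1}$ is determined by the algorithm's randomness and the signs in $I_1,\dots,I_{l-1}$. On $F_{l-1}$, the experiments of batch $l$ are determined by the same variables. A union bound over the at most $N$ experiments gives
$$\mathbb P(F_b^c)\le Ne^{-m_1/8}.$$

On $F_b$, the runs on $f^0$ and $f^1$ coincide, and at most one succeeds. Hence $4/3\le1+Ne^{-m_1/8}$, that is, $N\ge e^{m_1/8}/3$. Substituting $m_1$ proves the theorem. ∎

These systems are linear in the disturbance and move in a single coordinate. For $w>1$, the same construction uses the first component of the disturbance. We can now combine the upper and lower bounds.

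**Corollary 4.3.**

*(a) For $\mathcal S^r$, $\;c\,\epsilon^{-n/r}\le N_\infty(\epsilon)\le C\epsilon^{-n/r}$.*

*(b) For $\mathcal C^r$, $\;c\,\epsilon^{-n/r}\le N_\infty(\epsilon)\le C\epsilon^{-n/r}\log^{2n+2}(1/\epsilon)$.*

*(c) For both classes, $N_1(\epsilon)\ge\frac14\exp(c\,\epsilon^{-1/r^2})$.*

*(d) For $\mathcal C^r$, some $b=O(\log\log(1/\epsilon))$ gives $N_b(\epsilon)=\epsilon^{-n/r-o(1)}$. Conversely, if $N_b(\epsilon)$ is bounded by a power of $1/\epsilon$, then*
$$b\ge(1-o(1))\frac{\log\log(1/\epsilon)}{\log r}.$$

*Proof.* Part (a) follows from Theorems 3.3 and 4.1, and (c) is Theorem 4.2 with $b=1$. For (b) and the first claim in (d), combine Theorem 4.1 with Theorem 3.5(a), taking $q=\lfloor\log(1/\epsilon)\rfloor$ and $q=\lceil\log\log(1/\epsilon)\rceil$ respectively.

For the converse in (d), we may assume $b\le\log\log(1/\epsilon)/\log r$. Theorem 4.2 and the polynomial bound then give $r^{-(b+1)}\log(1/\epsilon)=O(\log\log(1/\epsilon))$. Taking logarithms finishes the proof. ∎

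## 5. Conclusion

Under known smoothness bounds, data-driven reachability can be sound and tight at the minimax cost of the problem without disturbances. Iid sampling cannot achieve this with any polynomial number of trajectories, whatever estimator is applied to the data. A doubly logarithmic number of batches removes the obstacle, and Christoffel functions supply both the choice of experiments and the stopping certificate.

Several questions remain. The exponent $n/r$ is optimal over compact initial sets. For a cube, the bumps of Section 4.1 placed on one face give only the lower bound $c\,\epsilon^{-(n-1)/r}$, and we do not know the exact exponent. For fixed $b$, the exponents in Theorems 3.5(b) and 4.2 both decay geometrically in $b$, but at different rates. Finally, statistical measurement noise and limits on the switching rate of the disturbance are outside our model.

## Appendix A. Proofs of the Lemmas in Sections 2 and 3

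*Proof of Lemma 2.1.* Along any trajectory, for $t\in[t_j,t_{j+1}]$ and $d\in W$,
$$|f(t,x(t),d)-f(t_j,x(t_j),d)|\le L(1+L)\tau. \tag{A.1}$$
Integrating (A.1) proves (a), since the first pass of a letter lasts only $\tau^2$.

For (b), take the difference quotient of the state over the part of the first pass in which $d$ is applied. By (A.1), it is within $C\tau$ of $f(t_j,x_j^\omega,d)$. Averaging these quotients with weights $u(d)$ defines $v_j^\omega(u)$.

For (c), the mean of $f(t_j,x(t_j),d(t))$ over one step lies in the convex hull of the compact set $f(t_j,x(t_j),W)$. By Carathéodory's theorem it is a convex combination of $n+1$ points of that set. Move the corresponding disturbance values to $W_\tau$, and round the coefficients to multiples of $\tau$ with sum $1$. This gives a letter $u_j$ with
$$|x(t_{j+1})-x(t_j)-\tau f(t_j,x(t_j),u_j)|\le C\tau^2.$$
Let $\omega$ have these letters and start within $\tau$ of $x(0)$. By (a), the errors $\delta_j=|x(t_j)-x_j^\omega|$ satisfy $\delta_{j+1}\le(1+L\tau)\delta_j+C\tau^2$, so $\delta_j\le C\tau$. Between grid times the error grows by at most $2L\tau$. ∎

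*Proof of Lemma 3.1.* For a function $g$, write $\mathcal E(g)=g(x)-\sum_pa_pg(x_p)$.

In case (S), the reproducing property and (2.1) give $|\mathcal E(g)|\le\|g\|_HP_A(x)$. Applying this to the components of $f(t,\cdot,u)$ proves (3.1).

For (3.2) we use the standard transport estimate [16, Theorems 3.14 and 3.19]. If $s>n/2+1$ and $v\in L^\infty([0,1];H^s)$, then the solution of $\partial_tg+v\cdot\nabla g=0$ with data in $H^s$ satisfies
$$\|g(t)\|_{H^s}\le\exp\Big(C_{n,s}\int_0^t\|\nabla v\|_{H^{s-1}}\Big)\|g(0)\|_{H^s}.$$
The solution is the composition of the data with a flow map, and time may be reversed. Taking $s=r+n/2$ gives $\|g\circ\psi\|_H\le C\|g\|_H$ for every flow map $\psi$. Hence
$$\Big\|k_{\psi(x)}-\sum_pa_pk_{\psi(x_p)}\Big\|_H=\sup_{\|g\|_H\le1}|\mathcal E(g\circ\psi)|\le CP_A(x).$$
Also $\sigma|a|\le P_A(x)$. Using the same vector $a$ in (2.1) for $\psi(A)$ and $\psi(x)$ proves (3.2).

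In case (P) we use local polynomial reproduction, as in [17]. Suppose the derivatives of $g$ of orders $0,\dots,r$ are bounded by $1$ on $\Omega$. Its Taylor polynomial of degree $r-1$ at $x$ has the form $\vartheta^\top z$ with $|\vartheta|\le C$. The remainder vanishes at $x$ and is at most $C\rho^r$ on $A$. Since $\sqrt q\,\rho^r=\sigma$,
$$|\mathcal E(g)|\le C\Big|z(x)-\sum_pa_pz(x_p)\Big|+C\sqrt q\,\rho^r|a|\le CP_A(x). \tag{A.2}$$
This proves (3.1).

By the variational equations and Grönwall's inequality, a flow map has derivatives of orders $1,\dots,r$ bounded by a constant. It also moves points by at most $L$. We may therefore apply (A.2) to the components of $z\circ\psi$, obtaining
$$\Big|z(\psi(x))-\sum_pa_pz(\psi(x_p))\Big|\le CP_A(x).$$
Inequality (3.2) follows from (2.1) as before. ∎

*Proof of Lemma 3.2.* By (3.1) and Lemma 2.1(b), the velocities at a closed node satisfy
$$|v(u)-f(t_j,y,u)|\le c_1\eta_j+c_0\tau\sqrt{|\mathcal B|}\,|a|\le(c_1+c_0)\eta_j,$$
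because $\sigma|a|\le P_{\mathcal B[j]}(y)\le\eta_j$.

Let $\delta_j$ be the distance between $x_j^\omega$ and the node of layer $j$ to which $\omega$ leads. Then $\delta_0=0$. Lemma 2.1(a), the rounding error, and $\tau\le\eta_j$ give
$$\delta_{j+1}\le(1+L\tau)\delta_j+\tau(2c_0+c_1+\sqrt n)\eta_j.$$
If $\delta_j\le\eta_j/(2\ell)$, the right side is at most $(1+\mu\tau)\eta_j/(2\ell)\le\eta_{j+1}/(2\ell)$. This proves the first assertion by induction. Implication (3.3) then follows from (2.3). ∎

*Proof of Lemma 3.4.* For each integer $i\ge1$ there is a linear map $\Pi_i$ of rank at most $i$ such that
$$\sup_\Omega|g-\Pi_ig|\le Ci^{-r/n}\|g\|_H.$$
To construct it, multiply $g$ by a fixed smooth cutoff equal to $1$ on $\Omega$, regard the product as a function on a large torus, and keep its $i$ lowest real Fourier modes. The Cauchy–Schwarz inequality bounds the sum of the discarded coefficients by the right side.

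Let $S:H\to\mathbb R^N$ be evaluation on $E$, so that $K_E=SS^*$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. The map $g\mapsto(\Pi_ig)|_E$ has rank at most $i$, and its squared Hilbert–Schmidt distance from $S$ is at most $CNi^{-2r/n}$. Therefore $\sum_{p>i}\lambda_p\le CNi^{-2r/n}$. Together with $\lambda_1\le CN$, this gives $\lambda_i\le CNi^{-\zeta}$, where $\zeta=1+2r/n$. Thus
$$N\log2\le\sum_i\log(1+\sigma^{-2}\lambda_i)\le\int_0^\infty\log(1+CN\sigma^{-2}t^{-\zeta})\,dt\le C(N/\sigma^2)^{1/\zeta}.$$
Rearranging gives $N^{2r/n}\le C\sigma^{-2}$. ∎

*Proof of Lemma 3.7.* Take a coarser step $\tau'=1/J'\ge\tau$, and run all words for that step in one batch. There are at most $\exp(CJ'\log J')$ of them.

Build a graph with step $\tau$ as follows. To close $(j,y)$, let $t'$ be the last coarse grid time with $t'\le t_j$. Choose a coarse word whose state at $t'$ is nearest to $y$. Use its velocity estimates at $t'$, replacing each $d\in W_\tau$ by a nearest point of $W_{\tau'}$.

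Suppose a word $\omega$ leads to $(j,y)$, and put $\delta_j=|y-x_j^\omega|$. By Lemma 2.1(c) for the coarse step, the chosen state is within $\delta_j+C\tau'$ of $y$. The velocity error is therefore at most $L\delta_j+C\tau'$, and
$$\delta_{j+1}\le(1+2L\tau)\delta_j+C\tau\tau'.$$
Hence $\delta_J\le C\tau'$. Taking $J'=\lceil C/h\rceil$ proves the lemma. ∎
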